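# An Exponential Cost of Nearly Normal Errors for Scale Estimation in Nonparametric Models with a Rough Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite quantile weights estimate the scale function of the model $Y=m(X)+\sigma(X)\varepsilon$, up to a constant factor, when $m$ is smooth. We study how far any weights, or any other estimator, can go when $m$ is rough. Let $X\in[0,1]^d$ have a density bounded above and below, let $m$ be $\alpha$-Hölder with $\alpha\le1$, let $\log\sigma$ be $\beta$-Hölder, and put $\rho=\beta/(2\beta+d)$. The standardized error law is unknown, has a bounded fourth moment, and is at Kolmogorov distance at least $\tau/(6\sqrt{2\pi})$ from the normal law. Suppose that $\tau$ is small and at least $C/\sqrt{\log N}$, where $N$ is the sample size.

If $\alpha<d\rho/3$, the minimax risk for the log-ratio of two values of $\sigma$ is $N^{-\rho}e^{\Theta(1/\tau^2)}$, and a one-pass renewable estimator attains a bound of this form. If also $\alpha>d\rho/4$, the minimax risk is $(Ne^{-1/(6\tau^2)+O(1/\tau)})^{-\rho}$. If $\alpha>d\rho/3$, the cost is at most polynomial in $1/\tau$. It follows that, for $\alpha<d\rho/3$, the usual exponent $\rho$ is attainable exactly when $\tau^2\log N\to\infty$. The lower bound uses an explicit smooth error density built from the Airy function, and it holds even when that density is known.

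## 1 Introduction

### 1.1 Problem Setup and Challenges

Suppose that $N$ independent observations follow the location-scale model
$$Y=m(X)+\sigma(X)\varepsilon .\tag{1}$$
Here $X\in[0,1]^d$, and $\varepsilon$ is independent of $X$ with mean $0$, variance $1$ and unknown distribution function $F$. The observations may arrive in chunks. An estimator is renewable if it can be updated from a summary without revisiting earlier chunks.

For $d=1$, Chen, Fang and Lin (2022) construct renewable weighted composite quantile regression (WCQR) estimators. With a weight function that integrates to zero, their method estimates $\sigma$ up to a constant factor at the rate $N^{-2/5}$. Their analysis assumes that $m$ has four derivatives.

We ask how much of this smoothness can be removed by a better choice of weights, and at what cost. Estimating $\sigma$ up to a factor means estimating
$$\theta=\log\sigma(x_0)-\log\sigma(x_1)$$
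for fixed distinct interior points $x_0,x_1$. The cost depends on the distance from normality,
$$D(F)=6\sqrt{2\pi}\,\sup_z|F(z)-\Phi(z)| .$$
The normalization makes $D(F)$ equal to the absolute skewness in a one-term Edgeworth expansion.

Three difficulties arise. The first is confounding. Under normal errors, a rapidly oscillating mean looks like additional variance.

The second is that non-normal errors can imitate this confounding with exponential accuracy. One must find the best imitation among all laws with $D(F)\ge\tau$.

The third is that good weights depend on $F$. They must be learned from residuals that are themselves distorted by the rough mean.

### 1.2 Existing Works and Motivations

The related literature falls into three groups.

The first concerns the effect of the mean on variance estimation, studied by Hall and Carroll (1989). For $d=1$, Wang, Brown, Cai and Levine (2008) obtained the minimax rate $N^{-2\alpha}\vee N^{-\rho}$ for an equispaced design. Shen, Gao, Witten and Han (2020) obtained $N^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}\vee N^{-\rho}$ for random designs. Both lower bounds use normal errors. Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) treat constant variance in higher dimensions. From the papers of Wang et al. and Shen et al. we borrow priors with independent, moment-matched heights on small cells.

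The second group concerns higher-order orthogonality. For treatment effects in partially linear models, Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) show that non-normal noise permits estimating equations that are insensitive to nuisance errors to high order. Our weight criteria apply their idea to the scale function. We also estimate powers by products of independent residuals, as in Robins, Li, Tchetgen and van der Vaart (2008).

The third group concerns the theorem of Marcinkiewicz (1939), that the exponential of a polynomial of degree above two is not a characteristic function. Stability estimates are due to Sapogov (1979) and Golinskii (1991). Lemma A.1 below is of this type. We prove the form we need and claim no novelty for it.

To our knowledge, these works do not determine how the minimax risk depends on the distance from normality. One might expect a polynomial cost, because skewness $\tau$ is detectable from about $\tau^{-2}$ observations. For a sufficiently rough mean, this expectation is false.

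### 1.3 Contributions and Article Frame

Under Assumptions 1–3 of Section 4, and for small $\tau\ge C/\sqrt{\log N}$, we prove the following.

1) *Exponential lower bound.* If $\alpha<d\rho/3$, every estimator has maximal risk at least $N^{-\rho}\exp\{\rho/(6\tau^2)-C/\tau\}$.

2) *Exact constant.* If $\alpha>d\rho/4$, an estimator that stores the data has risk at most $N^{-\rho}\exp\{\rho/(6\tau^2)+C/\tau\}$.

3) *Renewable attainability.* For every $\alpha\in(0,1]$, a one-pass estimator has risk at most $N^{-\rho}e^{C/\tau^2}$.

4) *Two thresholds.* The exponential cost disappears for $\alpha>d\rho/3$. Below that smoothness, the critical distance from normality is of order $(\log N)^{-1/2}$.

The estimators use $N$, $\tau$ and the smoothness parameters. In the case $d=1$, $\beta=2$, which gives the rate $N^{-2/5}$, the minimax risk is
$$N^{-2/5}\exp\{1/(15\tau^2)+O(1/\tau)\}\qquad\text{for }1/10<\alpha<2/15 .$$

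Section 2 collects preliminaries. Section 3 describes the weights, the estimators and the least favourable law. Section 4 states the results. All proofs are in the supplementary material that follows it.

### 1.4 Notations

Write $s=\log\sigma$ and $\phi(t)=\mathbb Ee^{it\varepsilon}$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\mathcal H(\beta,L)$ is the ball of radius $L$ in the $\beta$-Hölder norm on $[0,1]^d$. "Cubes of side $h$" means the partition of $[0,1]^d$ into cubes of side $1/\lceil1/h\rceil$.

Fix $L\ge4$. Let $\mathcal F_\tau$ be the set of laws with mean $0$, variance $1$, fourth moment at most $L$, and $D(F)\ge\tau$.

Positive constants $c,C$ may change from line to line. They depend only on $\alpha,\beta,d,L,x_0,x_1$ and the integers $k,K$ introduced below.

## 2 Preliminary

### 2.1 Composite Quantile Weights and Scores

Under (1), integrating the conditional quantile function against a weight $J$ gives
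$$m(x)\int_0^1J+\sigma(x)\int_0^1JF^{-1}.$$
Chen, Fang and Lin therefore impose $\int J=0$ and $\int JF^{-1}=1$ when estimating $\sigma$. If $J=\psi'\circ F^{-1}$, these conditions become
$$\mathbb E\psi'(\varepsilon)=0,\qquad \mathbb E\,\varepsilon\psi'(\varepsilon)=1 .$$
We work with the score $\psi$. The first condition removes the linear effect of a shift on $\mathbb E\psi(\varepsilon)$. Removing the quadratic effect also requires $\mathbb E\psi''(\varepsilon)=0$. For normal errors this is impossible, by Stein's identity $\mathbb E\psi''(\varepsilon)=\mathbb E\,\varepsilon\psi'(\varepsilon)$.

### 2.2 The Airy Density and the Smoothing Inequality

For real $\kappa$, define
$$\Gamma_\kappa(w)=\frac{w^2}2-\frac{\kappa w^3}6,\qquad a_\kappa(z)=\frac1{2\pi}\int e^{\Gamma_\kappa(it)-itz}\,dt,\qquad A_\kappa(z)=\int_{-\infty}^za_\kappa .$$
The function $a_\kappa$ is a real Schwartz function bounded by $1$. For $\kappa\ne0$ it is an exponentially tilted Airy function, and it changes sign. Its moments of orders $0,\dots,4$ are $1,0,1,-\kappa,3$. Taking Fourier transforms shows that
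$$za_\kappa+a_\kappa'+\tfrac\kappa2a_\kappa''=0.\tag{2}$$

Fourier inversion gives
$$\|A_\kappa-\Phi\|_\infty\le\frac1{2\pi}\int e^{-t^2/2}\frac{|\kappa|t^2}{6}\,dt=\frac{|\kappa|}{6\sqrt{2\pi}},\tag{3}$$
$$\frac12-A_\kappa(0)=\frac1\pi\int_0^\infty e^{-t^2/2}\sin\Big(\frac{\kappa t^3}6\Big)\frac{dt}t=\frac{\kappa}{6\sqrt{2\pi}}+O(|\kappa|^3).\tag{4}$$

We use the following case of Esseen's inequality (Feller 1971, Section XVI.3).

**Lemma 1.** *If $F$ has mean zero, then for all real $\kappa$ and $T>0$,*
$$\|F-A_\kappa\|_\infty\le\frac1\pi\int_{-T}^T\frac{|\phi(t)-e^{\Gamma_\kappa(it)}|}{|t|}\,dt+\frac{24}{\pi T}.$$

## 3 Methodology

### 3.1 Higher-Order Weight Selections

Fix integers $k\ge2$ and $K\ge0$. We strengthen the conditions of Section 2.1 to
$$\mathrm C_k:\qquad \mathbb E\,\varepsilon\psi'(\varepsilon)=1,\qquad\mathbb E\psi^{(j)}(\varepsilon)=0\quad(1\le j\le k).$$

Scores have the form $\psi_v=v^\top B$, where $B=(B_1,\dots,B_q)^\top$ is a vector of smooth real functions. We call $B$ a *$(V,M)$-dictionary for $\mathcal F_\tau$* if:

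a) $1\le V\le M$, $q\le M$, and $\sup_z|B^{(j)}(z)|\le M$ for $0\le j\le k+K+1$;

b) $B$ contains $\cos tz$ and $\sin tz$ for $t=1/k,2/k,\dots,1$;

c) for every $F\in\mathcal F_\tau$, some $\psi_v$ satisfies $\mathrm C_k$ and
$$\|v\|_F^2:=|v|^2+\sum_{l=0}^K\mathbb E\,\psi_v^{(l)}(\varepsilon)^2\le V .$$

The number $V$ will be the factor by which the sample size is effectively reduced.

### 3.2 Specific Estimators and Algorithms

Put $I=\lceil16(2\beta+d)/\min(\alpha,\beta)\rceil$ and $\eta=N^{-1/I}$. There are two versions of the estimator.

- The *renewable version* has $k=I$ and $K=0$.
- The *neighbour version* has $K=I$ and any $k\ge2$ with $(k+1)\alpha>d\rho$. Choose $\iota\in(0,1/2)$ with $(k+1)\alpha(1-\iota)>d\rho$, and put $b=N^{-(1-\iota)/d}$.

Let $n=\lfloor N/(1+2I+4IK)\rfloor$. Split the stream into a pilot block and $2I$ main blocks, each of size $n$, and a pool of size $4IKn$. In the neighbour version, each main observation $(X,Y)$ receives the responses $Y_1,\dots,Y_K$ of the first $K$ unused pool observations in its own cube of side $b$. If the pool runs out, the estimator returns $0$. Write $Y_0=Y$.

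**Algorithm 1.**

1. On cubes of side $N^{-1/(8(2\beta+d))}$, compute from the pilot block the sample mean $\hat m$ and the logarithm $\hat s_0$ of the sample standard deviation. Use $0$ where these are undefined.

2. For $i=1,\dots,I$, define
$$Z_l=\{Y_l-\hat m(X)\}e^{-\hat s_{i-1}(X)},\qquad\mathcal T\psi=\sum_{l=0}^K\frac{(-1)^l}{l!}\psi^{(l)}(Z_0)\,Z_1\cdots Z_l ,$$
and perform the following two steps.

   (a) Let $\mathbb P_n$ denote the average over main block $2i-1$. Choose $\hat v$ to minimize $|v|^2+\mathbb P_n\sum_{l=0}^K\psi_v^{(l)}(Z_0)^2$ subject to
   $$\mathbb P_nZ_0\psi_v'(Z_0)=1,\qquad\mathbb P_n\mathcal T\psi_v^{(j)}=0\quad(1\le j\le k).$$
   Take $\hat v=0$ if this is infeasible. Put $\hat\psi=\psi_{\hat v}$.

   (b) On main block $2i$, regress
   $$Y^*=\hat s_{i-1}(X)+\mathcal T\hat\psi-\mathbb P_n\mathcal T\hat\psi$$
   on $X$ by least squares, using polynomials of degree less than $\beta$ on cubes of side $h=(V/N)^{1/(2\beta+d)}$. Clip the fit pointwise to $[\hat s_0-2i\eta,\hat s_0+2i\eta]$, and call the result $\hat s_i$.

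3. Return $\hat\theta=\hat s_I(x_0)-\hat s_I(x_1)$, clipped to $[-2L,2L]$.

**Remark 1.** When $K=0$, each block enters only through running sums. The algorithm then makes one pass, stores $O(q^2+N^{d/(2\beta+d)})$ real numbers, and is unaffected by the chunk boundaries. The neighbour version stores the data.

### 3.3 A Least Favourable Error Law

Let $p(z)\propto(1+z^2/4)^{-7/2}$ be the standardized Student density with six degrees of freedom. Its fourth moment is $6$. For small $\kappa>0$, define
$$\Omega=e^{1/(6\kappa^2)},\qquad\omega=e^{1/\kappa}/\Omega,\qquad f=(1-\omega)a_\kappa+\omega p .\tag{5}$$

**Remark 2.** By (2), an infinitesimal rescaling of $a_\kappa$ can be cancelled by changing the second and third moments of a small random shift. The function $a_\kappa$ is not a probability density, but it first becomes negative near $z=1/(2\kappa)$, where its size is roughly $1/\Omega$. The term $\omega p$ repairs this defect. Only this exponentially small part of $f$ escapes the cancellation.

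## 4 Theoretical Analyses

**Assumption 1.** The density of $X$ lies between $1/L$ and $L$ on $[0,1]^d$.

**Assumption 2.** $m\in\mathcal H(\alpha,L)$ and $\log\sigma\in\mathcal H(\beta,L)$, where $0<\alpha\le1$ and $\beta>0$.

**Assumption 3.** $F\in\mathcal F_\tau$.

No smoothness is required of the design density or of $F$. Let
$$\mathcal R_N(\tau)=\inf_{\hat\theta}\sup\mathbb E|\hat\theta-\theta| ,$$
where the infimum is over all estimators and the supremum is over all models satisfying Assumptions 1–3. Below, $\tau_0$ is a sufficiently small constant and $C_0$ is a sufficiently large one.

### 4.1 The Lower Bound

**Theorem 2.** *Suppose that $\alpha<d\rho/3$ and $C_0/\sqrt{\log N}\le\tau\le\tau_0$. Then*
$$\mathcal R_N(\tau)\ge N^{-\rho}\exp\Big\{\frac{\rho}{6\tau^2}-\frac C\tau\Big\}.$$
*The bound holds even if $X$ is uniform and the error is known to have the smooth positive density (5) with $\kappa=\tau+\tau^2$.*

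The proof gives the same bound for $\log\sigma(x_0)$ itself. In particular, it applies to WCQR with oracle weights computed on the full data.

### 4.2 The Variance of the Best Weights

**Theorem 3.** *Fix $k\ge2$ and $K\ge0$. For $0<\tau\le\tau_0$ there is a $(V,M)$-dictionary for $\mathcal F_\tau$ with $M\le V^C$, where*

*(i) $V=\exp(C/\tau^2)$ for any $k$;*

*(ii) $V=\exp\{1/(6\tau^2)+C/\tau\}$ if $k=3$;*

*(iii) $V=\tau^{-C}$ if $k=2$.*

The next theorem shows that learning the weights from the data costs only a constant factor.

**Theorem 4.** *There is $c_0>0$ such that, under Assumptions 1–3, either version of Algorithm 1 with a $(V,M)$-dictionary and $M\le N^{c_0}$ satisfies*
$$\mathbb E|\hat\theta-\theta|\le C(V/N)^\rho .$$

### 4.3 The Minimax Risk and the Threshold

**Corollary 5.** *Let $C_0/\sqrt{\log N}\le\tau\le\tau_0$.*

*(i) If $\alpha<d\rho/3$, then $e^{c/\tau^2}\le N^\rho\mathcal R_N(\tau)\le e^{C/\tau^2}$. The renewable version attains the upper bound while storing $O(N^{d/(2\beta+d)})$ numbers.*

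*(ii) If $d\rho/4<\alpha<d\rho/3$, then*
$$\mathcal R_N(\tau)=N^{-\rho}\exp\Big\{\frac\rho{6\tau^2}+O\Big(\frac1\tau\Big)\Big\}.$$

*(iii) If $\alpha>d\rho/3$, then $\mathcal R_N(\tau)\le\tau^{-C}N^{-\rho}$.*

**Corollary 6.** *Let $\alpha<d\rho/3$ and $0<\tau_N\le\tau_0$. Then $\mathcal R_N(\tau_N)=N^{-\rho+o(1)}$ if and only if $\tau_N^2\log N\to\infty$. If also $\alpha>d\rho/4$, then for every fixed $\lambda\ge C_0$,*
$$\mathcal R_N\big(\lambda/\sqrt{\log N}\big)=N^{-\rho\{1-1/(6\lambda^2)\}+o(1)}.$$

**Remark 3.** We do not determine the coefficient of $\tau^{-2}$ when $\alpha\le d\rho/4$, the behaviour at $\alpha=d\rho/3$, or the exact rate when $\tau<C_0/\sqrt{\log N}$. We also do not claim that the renewable version attains the constant $1/6$.

## Supplementary Material

Put $z_*=1/(2\kappa)$. We will use the identity
$$wz_*-\Gamma_\kappa(w)=\log\Omega-\tfrac\kappa6(1/\kappa-w)^3 .\tag{A1}$$

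### A.1 Proof of Theorem 2

*Step 1: the law (5) belongs to $\mathcal F_\tau$.* For $u<1/\kappa$, shifting the contour to $\operatorname{Re}w=u$ gives
$$a_\kappa(z)=\frac{e^{\Gamma_\kappa(u)-uz}}{2\pi}\int\exp\Big\{it(\Gamma_\kappa'(u)-z)-\frac{(1-\kappa u)t^2}2+\frac{i\kappa t^3}6\Big\}dt.\tag{A2}$$
Let $u_1=1/\kappa-\kappa^{-1/3}$ and $z_1=\Gamma_\kappa'(u_1)=z_*-\kappa^{1/3}/2$.

If $z\le z_1$, choose $u\le u_1$ with $\Gamma_\kappa'(u)=z$, and put $\lambda=1-\kappa u\ge\kappa^{2/3}$. Since $\cos y\ge1-y^2/2$, the integral in (A2) is at least
$$\sqrt{2\pi/\lambda}\,\{1-15\kappa^2/(72\lambda^3)\}>0 .$$

If $z>z_1$, take $u=u_1$ and use (A1). For small $\kappa$ this gives
$$|a_\kappa(z)|\le\kappa^{-1/3}\Omega^{-1}\exp\{\kappa^{-2/3}-(z-z_1)\}.$$
In the same range $p(z)\ge c\kappa^7e^{-(z-z_1)}$. Hence $a_\kappa\ge-\omega p/2$ everywhere, and $f\ge\omega p/2$.

The density $f$ has mean $0$, variance $1$ and fourth moment $3+3\omega\le L$. By (4) and the symmetry of $p$, we have $D(F)\ge\kappa-C\kappa^3\ge\tau$.

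*Step 2: cancellation.* Put $f_{s,u}(y)=e^{-s}f(e^{-s}(y-u))$. Differentiating (A2) with $u=\pm1$ gives $|a_\kappa^{(j)}(z)|\le C_je^{-|z|}$, uniformly in small $\kappa$. Also $|z^ip^{(j)}(z)|\le C_jp(z)$ for $i\le j$.

Therefore, for $|s|,|u|\le1$, all derivatives of $f_{s,u}(y)$ in $(s,u)$ of order at most four are bounded by $Cp(y)$. Moreover $f_{s,u}\ge c\omega p$.

At $(s,u)=(0,0)$,
$$(\partial_s-\partial_u^2+\tfrac\kappa2\partial_u^3)f_{s,u}=-(yf+f'+\tfrac\kappa2f'')'=O(\omega p),\tag{A3}$$
because the contribution of $a_\kappa$ vanishes by (2).

For small $r>0$, let $\pi_0$ be uniform on $\{\pm r/2,\pm r\}$. Let $\nu$ be the signed measure on these four points whose moments of orders $0,1,2,3$ are $0,0,-2,3\kappa$. Its masses are $O(r^{-3})$. Thus $\pi_t=\pi_0+t\nu$ is a probability measure for $|t|\le cr^3$. By Taylor's formula,
$$\int g\,d\nu=-g''(0)+\tfrac\kappa2g'''(0)+O\Big(r\sup_{|u|\le r}|g^{(4)}(u)|\Big).\tag{A4}$$

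*Step 3: the priors.* Choose $\iota>0$ with $3\alpha\{(1+\iota)/d+\iota\}<\rho$. Take cubes of side $b=N^{-(1+\iota)/d}$. On cube $j$, let $\chi_j(x)$ be the minimum of $1$ and the distance from $x$ to the boundary divided by $bN^{-\iota}$. Set $\chi_j=0$ elsewhere.

Put $r=(bN^{-\iota})^\alpha$. Every function $m=\sum_jU_j\chi_j$ with $|U_j|\le r$ then belongs to $\mathcal H(\alpha,L)$.

Let $h=(N\omega)^{-1/(2\beta+d)}$ and $\delta=c_1h^\beta$, with $c_1$ small. Define $s_1(x)=\delta G((x-x_0)/h)$, where $G$ is smooth and compactly supported, with $0\le G\le G(0)=1$. Then $s_1\in\mathcal H(\beta,L)$.

By increasing $C_0$, we can make $1/\omega$ smaller than any prescribed positive power of $N$. We may therefore assume that
$$s_1(x_1)=0,\qquad\delta\le cr^3,\qquad r+b/h\le\omega,\qquad N^{-\iota}\le\omega^4 .$$

Let $t_j$ be the value of $s_1$ at the centre of cube $j$. Under the first prior, $s=0$ and the $U_j$ are independent with law $\pi_0$. Under the second, $s=s_1$ and the $U_j$ are independent with laws $\pi_{t_j}$. The two values of $\theta$ are $0$ and $\delta$.

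*Step 4: the divergence.* Given the design, responses in different cubes are independent under both mixtures. Only $C(h/b)^d$ cubes meet the support of $s_1$.

Suppose that cube $j$ contains the design points $X_1,\dots,X_\ell$. The two response densities are
$$D_0=\int\prod_if_{0,u\chi_j(X_i)}(y_i)\,d\pi_0(u),\qquad D_1=\int\prod_if_{s_1(X_i),u\chi_j(X_i)}(y_i)\,d\pi_{t_j}(u).$$
Step 2 and (A4) give
$$|D_1-D_0|\le C^\ell\delta\prod_ip(y_i),\qquad D_0\ge(c\omega)^\ell\prod_ip(y_i).$$
The $\chi^2$-divergence is therefore at most $(C/\omega)^\ell\delta^2$.

If $\ell=1$ and $\chi_j(X_1)=1$, we can use (A3). Since $|s_1(X_1)-t_j|\le C\delta b/h$, Taylor expansion gives
$$D_1-D_0=t_j(\partial_s-\partial_u^2+\tfrac\kappa2\partial_u^3)f_{s,u}\big|_{(0,0)}+O\{\delta(\delta+r+b/h)p\}=O(\delta\omega p).$$
In this case the divergence is at most $C\omega\delta^2$.

A given cube contains $\ell$ points with probability at most $(Nb^d)^\ell$, and $Nb^d=N^{-\iota}$. It contains a point with $\chi_j<1$ with probability at most $CNb^dN^{-\iota}$. Summing over cubes, the Kullback–Leibler divergence between the mixtures is at most
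$$CNh^d\delta^2\big(\omega+N^{-\iota}\omega^{-1}+N^{-\iota}\omega^{-2}\big)\le CNh^d\delta^2\omega=Cc_1^2 .$$

For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. Le Cam's two-point argument gives $\mathcal R_N(\tau)\ge\delta/4=c(N\omega)^{-\rho}$. Finally, $\log(1/\omega)\ge1/(6\tau^2)-C/\tau$. ∎

### A.2 Two Lemmas on the Error Law

**Lemma A.1.** *Let $\Gamma(w)=w^2/2+\sum_{j=3}^k\gamma_jw^j/j$ have real coefficients, and put $R=\min_{j\ge3}|\gamma_j|^{-1/(j-2)}$. Suppose that $R_0\le R<\infty$ for some $R_0>0$. Then every characteristic function $\phi$ satisfies*
$$\sup_{|t|\le R}|\phi(t)-e^{\Gamma(it)}|\ge e^{-CR^2},$$
*where $C$ depends only on $k$ and $R_0$.*

*Proof.* The polynomials $P(w)=R^{-2}\Gamma(Rw)$ form a compact family, and each has some degree $\ell\ge3$. The quantity $\cos\ell\vartheta-\cos^\ell\vartheta$ is positive at $\vartheta=2\pi/\ell$ and negative at $\vartheta=\pi/\ell$. Going far enough along one of these two rays, we find $w_0$ with
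$$\operatorname{Re}P(w_0)>P(\operatorname{Re}w_0)+1 .$$
By compactness we may take $|w_0|\le S$, where $S\ge1$ depends only on $k$.

Let $t_j=jR/n$ for $0\le j\le n$, and let $L_j$ be the Lagrange polynomials for the nodes $it_j$. For $|w|\le SR$,
$$\sum_j|L_j(w)|\le\sum_j\frac{(2Sn)^n}{j!(n-j)!}\le\Lambda^n,\qquad\Lambda=4eS .$$
For $|w|,|w'|\le SR/2$, the sum
$$\sum_{j,l}L_j(w)\overline{L_l(w')}\,g(it_j-it_l)$$
equals $g(w+\overline{w'})$ whenever $g$ is a polynomial of degree at most $n$.

Apply Cauchy's estimate on the circle of radius $2e\Lambda^2SR$. It shows that the Taylor polynomial of $e^\Gamma$ of degree $n$ has error at most $e^{CR^2}(e\Lambda^2)^{-n}$ on the disc of radius $SR$.

Put $G_w=\sum_jL_j(w)e^{it_j\varepsilon}$, and let $\zeta$ be the supremum in the lemma. The preceding bounds give
$$\big|\mathbb EG_w\overline{G_{w'}}-e^{\Gamma(w+\overline{w'})}\big|\le\zeta':=2e^{CR^2-n}+\Lambda^{2n}\zeta .$$
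Take $w=Rw_0/2$ and $w'=\overline w$. The Cauchy–Schwarz inequality yields
$$|e^{\Gamma(Rw_0)}|\le e^{\Gamma(R\operatorname{Re}w_0)}+2\zeta'.$$
Thus $2\zeta'\ge e^{R^2P(\operatorname{Re}w_0)}(e^{R^2}-1)\ge e^{-C'R^2}$. Choosing $n=\lceil C''R^2\rceil$ with $C''$ large completes the proof. ∎

The next lemma supplies the constant $1/6$. Its test function does not depend on the error law.

**Lemma A.2.** *Fix $K$. There is $\kappa_0>0$ such that, for $0<\kappa\le\kappa_0$, there are a smooth function $\Psi_\kappa$ and a function $W$ with $0<W\le\Omega/\kappa$ and*
$$|\Psi_\kappa^{(l)}|\le e^{C/\kappa}W\qquad(0\le l\le K+4).$$
*Moreover, every $\varepsilon$ with mean $0$ and variance $1$ satisfies*
$$\mathbb E\big[\varepsilon\Psi_\kappa'(\varepsilon)-\Psi_\kappa''(\varepsilon)+\tfrac\kappa2\Psi_\kappa'''(\varepsilon)\big]\ge\tfrac14\mathbb EW(\varepsilon)\ge c .$$

*Proof.* Write $\mathcal Lg=zg-g'+\frac\kappa2g''$, so that $\mathcal Le^{wz}=(z-\Gamma_\kappa'(w))e^{wz}$. We combine one function for each side of $z_*$.

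*The left side.* Put $x=z+1-z_*$. Using (A1), define
$$G(z)=\int_1^{1/\kappa}e^{w(z+1)-\Gamma_\kappa(w)}dw=\Omega\int_1^{1/\kappa}e^{wx-\kappa(1/\kappa-w)^3/6}dw .$$
For small $\kappa$ we have $G\ge c$ on $[-2,2]$, and
$$2\Omega e^{x/\kappa}\le G(z)\le\Omega/\kappa\qquad(z\le z_*-1).\tag{A5}$$
For such $z$,
$$\mathcal LG=\big[e^{w(z+1)-\Gamma_\kappa(w)}\big]_{w=1}^{1/\kappa}-G\le\Omega e^{x/\kappa}-G\le-G/2 .$$
Also $0<G^{(j)}\le\kappa^{-j}G$ and $\int_{-\infty}^zG\le G(z)$.

*The right side.* Let $H_y(z)=e^{-(z-y)^2/(2\kappa)}$. Completing the square gives
$$\mathcal LH_y=\Big\{z+\frac{z-y}\kappa+\frac{(z-y)^2}{2\kappa}-\frac12\Big\}H_y\ge(y-z_*-2)H_y .$$
Put $H=\int_{z_*+3}^\Omega H_y\,dy/y$. On this range of $y$ we have $(y-z_*-2)/y\ge\kappa$. Hence $\mathcal LH\ge0$ everywhere, and $\mathcal LH\ge\kappa e^{-18/\kappa}$ on $[z_*-2,\Omega]$.

The derivatives of $H_y$ satisfy
$$|H_y^{(j)}(z)|\le C_j\kappa^{-j/2}e^{-(z-y)^2/(4\kappa)}\le C_j\kappa^{-j/2}e^{(z-y+1)/\kappa}.$$
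Since $\log\Omega\le\kappa^{-2}$, it follows that $H$, its first $K+3$ derivatives and $\int_{-\infty}^zH$ are all bounded by $e^{C/\kappa}\min(1,e^{x/\kappa})$.

*The combination.* Let $\chi$ be a translate of a fixed smooth cutoff, equal to $1$ for $z\le z_*-2$ and to $0$ for $z\ge z_*-1$. Define
$$\Psi_\kappa(z)=\int_{-\infty}^z\big(e^{19/\kappa}\Omega H-\chi G\big),\qquad W(z)=\begin{cases}G(z),&z\le z_*-2,\\ \Omega,&z>z_*-2.\end{cases}$$
The bounds above and (A5) give $|\Psi_\kappa^{(l)}|\le e^{C/\kappa}W$.

On $[z_*-2,z_*-1]$ we have $|\mathcal L(\chi G)|\le C\kappa^{-2}\Omega$, while the contribution of $H$ is at least $\kappa e^{1/\kappa}\Omega$. Consequently $\mathcal L\Psi_\kappa'\ge W/2$ on $(-\infty,\Omega]$, and $\mathcal L\Psi_\kappa'\ge0$ elsewhere.

Chebyshev's inequality gives $\mathbb EW(\varepsilon)\ge c$ and $\mathbb E[W(\varepsilon);\varepsilon>\Omega]\le1/\Omega$. The claim follows for small $\kappa$. ∎

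### A.3 Proof of Theorem 3

*Step 1: duality.* For $\gamma\in\mathbb R^k$, write
$$\mathcal A_\gamma\psi=z\psi'-\sum_{j=1}^k\gamma_j\psi^{(j)}.$$
Equip $\mathbb R^q$ with the Hilbert norm $\|\cdot\|_F$. Restrict the functional $v\mapsto\mathbb E\,\varepsilon\psi_v'(\varepsilon)$ to the subspace where $\mathbb E\psi_v^{(j)}(\varepsilon)=0$ for $1\le j\le k$. The norm of this restriction is the minimum over $\gamma$ of the norm of $v\mapsto\mathbb E\mathcal A_\gamma\psi_v(\varepsilon)$.

Property c) therefore holds if, for each $F\in\mathcal F_\tau$ and each $\gamma$, some component $\psi$ of $B$ satisfies
$$|\mathbb E\mathcal A_\gamma\psi(\varepsilon)|^2\ge V^{-1}\Big\{1+\sum_{l=0}^K\mathbb E\psi^{(l)}(\varepsilon)^2\Big\}.\tag{A6}$$

*Step 2: trigonometric scores.* Let $T\ge1$ and $0<\zeta<1$. Include in $B$ the functions $\cos tz$ and $\sin tz$ for all multiples $t\in[0,T]$ of $1/(k\lceil CT^k/\zeta\rceil)$, with $C$ large. Put
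$$\mathcal E(t)=\mathbb E(\mathcal A_\gamma e^{it\,\cdot})(\varepsilon)=t\phi'(t)-\phi(t)\sum_j\gamma_j(it)^j .$$
If $|\mathcal E|>\zeta/2$ at a grid point, then (A6) holds whenever $V\ge CT^{2K}\zeta^{-2}$. Call $\gamma$ *exceptional* otherwise.

Suppose that $\gamma$ is exceptional. Since $|\phi|\ge1/2$ on $[-1,1]$ and $|\phi'|\le1$, the values at $1/k,\dots,1$ show that $|\gamma|\le C$. Thus $\mathcal E$ is $CT^k$-Lipschitz on $[-T,T]$. Together with $\mathcal E(-t)=\overline{\mathcal E(t)}$, this gives $|\mathcal E|\le\zeta$ on that whole interval.

The function $\mathcal E_1(t)=\mathcal E(t)/t$ has two bounded derivatives on $[-1,1]$. Considering $|t|\ge\zeta^{1/2}$ and $|t|<\zeta^{1/2}$ separately gives $|\mathcal E_1|\le C\zeta^{1/2}$ on $[-T,T]$. A difference quotient with step $\zeta^{1/4}$ then gives $|\mathcal E_1'(0)|\le C\zeta^{1/4}$. Since $\mathcal E_1(0)=-i\gamma_1$ and $\mathcal E_1'(0)=\gamma_2-1$,
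$$|\gamma_1|+|\gamma_2-1|\le C\zeta^{1/4}.\tag{A7}$$

Define $\Gamma$ and $R\in[c,\infty]$ as in Lemma A.1. On $[-T,T]$ we have $|\phi'(t)-\phi(t)\frac d{dt}\Gamma(it)|\le C\zeta^{1/4}T$. Integrating from $\phi(0)=1$ yields
$$|\phi(t)-e^{\Gamma(it)}|\le C\zeta^{1/4}T|t|\max_{|u|\le|t|}|e^{\Gamma(it)-\Gamma(iu)}| .\tag{A8}$$

*Step 3: part (i).* Take $T=C_1/\tau$ and $\zeta=e^{-C_2T^2}$, and suppose that $\gamma$ is exceptional. For $|t|\le\min(R,T)$ we have $|\Gamma(it)|\le kT^2$. If $C_2$ is large, (A8) is then at most $\zeta^{1/8}|t|$, and Lemma A.1 excludes $R\le T$.

Hence $R>T$, and $|\Gamma(it)+t^2/2|\le k|t|^3/T$ for $|t|\le T$. For $|t|\le T/(4k)$, it follows that
$$|\phi(t)-e^{-t^2/2}|\le\zeta^{1/8}|t|+kT^{-1}|t|^3e^{-t^2/4}.$$
Lemma 1 with $\kappa=0$ gives $D(F)\le C/T<\tau$ when $C_1$ is large. This contradicts $F\in\mathcal F_\tau$. No $\gamma$ is exceptional, and (i) follows.

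*Step 4: part (iii).* Suppose that $k\le3$ and that $\gamma$ is exceptional. Then $\Gamma=\Gamma_\kappa$, with $\kappa=-2\gamma_3$ if $k=3$ and $\kappa=0$ if $k=2$. The maximum in (A8) equals $1$. Take $T=\tau^{-2}$ and $\zeta\le\tau^{24}$. Lemma 1 and (3) give
$$\tau\le D(F)\le|\kappa|+C(\zeta^{1/4}T^2+T^{-1})\le|\kappa|+C\tau^2.\tag{A9}$$
For $k=2$ this is impossible. The choice $\zeta=\tau^{24}$ proves (iii).

*Step 5: part (ii).* Take $T=\tau^{-2}$ and $\zeta=e^{-1/(12\tau^2)}$. Every nonexceptional $\gamma$ satisfies (A6) with the stated $V$.

Let $\gamma$ be exceptional. If $|\kappa|>\kappa_0$, then $R=2/|\kappa|$ is bounded, and (A8) contradicts Lemma A.1 for small $\tau$. By (A9), we conclude that $|\kappa|\in[\tau-C\tau^2,\kappa_0]$.

Add to $B$ the functions $\Psi_{\kappa'}(\pm z)$, for $\kappa'$ in a grid of mesh $\zeta$ in this interval. By reflection we may assume $\kappa>0$. By (A7), $\gamma$ is within $C\zeta^{1/4}$ of $(0,1,-\kappa'/2)$ for some grid point $\kappa'$. Lemma A.2 gives
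$$\mathbb E\mathcal A_\gamma\Psi_{\kappa'}\ge\big(\tfrac14-C\zeta^{1/4}e^{C/\tau}\big)\mathbb EW\ge\tfrac18\mathbb EW,$$
$$1+\sum_{l=0}^K\mathbb E(\Psi_{\kappa'}^{(l)})^2\le e^{C/\tau}e^{1/(6\kappa'^2)}\,\mathbb EW .$$
Since $\mathbb EW\ge c$ and $1/(6\kappa'^2)\le1/(6\tau^2)+C/\tau$, condition (A6) holds.

In each of the three cases, the number of functions and their required derivatives are bounded by a fixed power of $V$. Thus $M\le V^C$. ∎

### A.4 Proof of Theorem 4

We may assume that $N$ is large. Write $\mathsf M$ for any quantity bounded by $CM^C$. By decreasing $c_0$, we can make $\mathsf M$ smaller than any prescribed positive power of $N$. The loss is bounded and $\rho<1/2$, so events of probability $O(N^{-1/2})$ are negligible.

*Step 1: the pilot and the pool.* Within a pilot cube, the mean and variance of $Y$ differ from $m(x)$ and $\sigma^2(x)$ by $O(\eta^2)$. There are at most $CN^{1/8}$ such cubes. Apply Chebyshev's inequality to the count, the sum and the sum of squares in each cube. This gives
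$$\|\hat m-m\|_\infty+\|\hat s_0-s\|_\infty\le\eta$$
except with probability $CN^{1/4}/(N\eta^2)=O(N^{-1/2})$. Condition on such a pilot.

In the neighbour version, the expected supply in each cube of side $b$ is twice the expected demand and is at least $cN^\iota$. By Chernoff's bound, the pool suffices except with probability $O(N^{-1})$. We may therefore analyse the algorithm with an infinite pool. The tuples $(X,Y_0,\dots,Y_K)$ are then i.i.d. Given $X$, the responses $Y_1,\dots,Y_K$ are i.i.d. and independent of $Y_0$.

*Step 2: the effective shift.* Fix a stage $i$ and condition on the earlier stages. Put $g=s-\hat s_{i-1}$. Clipping ensures that $\|g\|_\infty\le(2i-1)\eta$. Given $X=x$,
$$Z_0=u(x)+e^{g(x)}\varepsilon,\qquad|u(x)|\le C\eta .$$

Put $\Delta=\eta$ in the renewable version and $\Delta=b^\alpha$ in the neighbour version. In both cases $\Delta\le\eta$ and $\Delta^{k+1}\le N^{-\rho-c}$.

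There is a function $w$ with $\|w\|_\infty\le C\Delta$ such that, for $|v|\le\mathsf M$ and $0\le j\le k$,
$$\mathbb E[\mathcal T\psi_v^{(j)}\mid X=x]=\mathbb E\psi_v^{(j)}\big(w(x)+e^{g(x)}\varepsilon\big)+O(\mathsf M/N).\tag{A10}$$
For $K=0$, take $w=u$. Otherwise, let $\bar u(x)=\mathbb E[Z_1\mid X=x]$ and $w=u-\bar u$. Then $|w|\le Cb^\alpha$ and $|\bar u|\le C\eta$. Averaging over $Z_1,\dots,Z_K$ turns $\mathcal T\psi$ into the Taylor polynomial of $\psi(Z_0-\bar u)$ about $Z_0$. Since $\eta^{K+1}\le N^{-1}$, this proves (A10).

*Step 3: the selected score.* Let $\xi$ be the largest norm of the difference between the empirical and population means of
$$\mathcal TB^{(j)}\ \ (0\le j\le k),\qquad Z_0B'(Z_0),\qquad\sum_{l=0}^KB^{(l)}(Z_0)B^{(l)}(Z_0)^\top .$$
Then $\mathbb E\xi^2\le\mathsf M/N$, so $\xi\le\eta$ except with probability $O(N^{-1/2})$.

Work on this event. Every coefficient of the program in step 2(a) is within $\mathsf M\eta$ of its counterpart in $\mathrm C_k$ or $\|\cdot\|_F^2$. This follows from (A10) and $|Z_0-\varepsilon|\le C\eta(1+|\varepsilon|)$.

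Let $\mathbf S$ be the matrix with rows $\mathbb EB^{(j)}(\varepsilon)^\top$, $1\le j\le k$. By property b),
$$|\mathbf S^\top\gamma|^2\ge\sum_{t\in\{1/k,\dots,1\}}|\phi(t)|^2\Big|\sum_j\gamma_j(it)^j\Big|^2\ge c|\gamma|^2 .$$
The empirical counterpart of $\mathbf S$ therefore has a bounded right inverse.

Project the vector in property c) onto the kernel of this empirical matrix, and rescale it to meet the remaining constraint. These operations move it by at most $\mathsf M\eta$. The program is thus feasible, with value at most $V+\mathsf M\eta$. Consequently,
$$\|\hat v\|_F^2\le2V,\qquad\mathbb E\,\varepsilon\hat\psi'(\varepsilon)=1+O(\mathsf M\eta),\qquad\mathbb E[(\mathcal T\hat\psi)^2\mid X]\le CV.\tag{A11}$$
Here and in Step 4, expectations refer to a new tuple, with $\hat\psi$ fixed. The last bound uses the conditional independence and bounded second moments of $Z_1,\dots,Z_K$.

*Step 4: the bias.* Put
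$$\bar g=\mathbb Eg(X),\qquad\bar\delta=\mathbb E|g(X)-\bar g|,\qquad\mu_j=\mathbb E\hat\psi^{(j)}(e^{\bar g}\varepsilon).$$
For $1\le j\le k$, the constraints, (A10) and Taylor's formula give
$$\Big|\sum_{l=0}^{k-j}\mu_{j+l}\frac{\mathbb Ew(X)^l}{l!}\Big|\le\mathsf M\big(\Delta^{k+1-j}+\bar\delta+\xi+N^{-1}\big).$$
By downward induction on $j$, the same bound holds for $|\mu_j|$. Another Taylor expansion now gives
$$\big|\mathbb E\hat\psi(w(x)+e^{\bar g}\varepsilon)-\mu_0\big|\le\mathsf M\big(\Delta^{k+1}+\eta\bar\delta+\xi+N^{-1}\big).$$

By (A11), the derivative of $t\mapsto\mathbb E\hat\psi(w(x)+e^t\varepsilon)$ is $1+O(\mathsf M\eta)$ for $|t|\le C\eta$. Hence
$$\mathbb E[\mathcal T\hat\psi\mid X=x]=\mu_0+g(x)-\bar g+O(\mathrm{rem}(x)),$$
where
$$\mathrm{rem}(x)=\mathsf M\big\{\Delta^{k+1}+\xi+N^{-1}+\eta\bar\delta+\eta|g(x)-\bar g|\big\}.$$
Averaging over $X$ shows that $\mathbb P_n\mathcal T\hat\psi=\mu_0+O(\mathrm{rem}(x))$ as well. Therefore
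$$\mathbb E[Y^*\mid X=x]=s(x)-\bar g+O(\mathrm{rem}(x)).\tag{A12}$$

*Step 5: contraction.* The function $s-\bar g$ lies within $2i\eta$ of $\hat s_0$. Clipping therefore cannot increase the distance to it. Define
$$\delta_i=\sup_x\mathbb E|\hat s_i(x)-s(x)+\bar g|,\qquad\delta_0=\eta,$$
where $\bar g$ belongs to stage $i$ and the expectation is now over all data except the pilot. At stage $i$, both $\sup_x\mathbb E|g(x)-\bar g|$ and $\mathbb E\bar\delta$ are at most $2\delta_{i-1}$.

By Assumption 1 and Bernstein's inequality, the following holds except with probability $O(N^{-1})$. Every cube of side $h$ contains at most $CNh^d$ points, and its normalized polynomial Gram matrix has eigenvalues bounded below. The fit at $x$ is then a linear combination of the responses in its cube. Its weights are bounded by $C/(Nh^d)$ and reproduce polynomials of degree less than $\beta$.

The approximation error is at most $Ch^\beta$. By (A11), the stochastic error has mean absolute value at most $C\{V/(Nh^d)\}^{1/2}$. Block $2i$ is independent of the function $\mathrm{rem}$, so the remainder in (A12) contributes at most $C\sup_x\mathbb E\,\mathrm{rem}(x)$. Thus
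$$\delta_i\le C(V/N)^\rho+\mathsf M(\Delta^{k+1}+N^{-1/2})+\mathsf M\eta\,\delta_{i-1}\le C(V/N)^\rho+\eta^{1/2}\delta_{i-1}.$$

Since $\eta^{I/2}=N^{-1/2}$, we obtain $\delta_I\le C(V/N)^\rho$. The constant $\bar g$ cancels in $\hat\theta$. ∎

### A.5 Proofs of the Corollaries

For large $C_0$, the dictionaries of Theorem 3 satisfy $M\le N^{c_0}$ and $q^2\le N^{d/(2\beta+d)}$. The upper bounds in Corollary 5 then follow from Theorem 4:

- For (i), use the renewable version and Theorem 3(i). The storage bound follows from Remark 1.
- For (ii), use the neighbour version with $k=3$ and Theorem 3(ii).
- For (iii), use the neighbour version with $k=2$ and Theorem 3(iii).

The lower bounds follow from Theorem 2.

If $\tau_N^2\log N\to\infty$, Corollary 5(i) gives $\mathcal R_N(\tau_N)=N^{-\rho+o(1)}$. Otherwise, there is $\lambda\ge C_0$ such that $\tau_N\le\lambda/\sqrt{\log N}$ along a subsequence. The risk $\mathcal R_N(\tau)$ is nonincreasing in $\tau$, so along this subsequence Theorem 2 gives
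$$\mathcal R_N(\tau_N)\ge N^{-\rho+\rho/(6\lambda^2)-o(1)}.$$
This proves the equivalence in Corollary 6. Its last assertion is Corollary 5(ii) with $\tau=\lambda/\sqrt{\log N}$. ∎
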